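\documentclass[11pt,a4paper]{article}

\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\CC}{\mathcal{C}}

\title{All ascents exponential at pathwidth three\\ from a four-variable gadget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Strict local search tries to maximize a function of Boolean variables by flipping one variable at a time, always going uphill.
Kaznatcheev and Volgering showed that, from a designated initial assignment, every such algorithm can need exponentially many steps, even if the function is given by valued constraints of arity at most three on a constraint graph of pathwidth three.
Their proof tabulates the fitness changes in a finely weighted gadget with eight variables.
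We give a simpler proof by changing the construction.
Our gadget is a row of four variables, each of the last three copying its predecessor, joined to the next gadget by one exclusive-or and two inequalities.
The weights serve only to rank these rules, so the induction involves no fitness values.
On $4m$ variables, the only ascent from the all-zero assignment has $4(2^m-1)$ steps.
\end{abstract}

\section{Introduction}

In combinatorial optimization, the quality of a solution is often measured by a \emph{fitness function} $f\colon\{0,1\}^V\to\mathbb{Z}$ on the assignments to a set $V$ of Boolean variables.
A \emph{flip} changes the value of one variable, and $f$ together with adjacency by flips is a \emph{fitness landscape}.
An assignment is a \emph{local peak} if no flip increases its fitness.
An \emph{ascent} is a sequence of flips, each strictly increasing fitness, that continues until it reaches a local peak.
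A \emph{strict local search} algorithm is a rule for choosing which ascent to follow.

No such rule is fast on all landscapes, even when $f$ is quadratic.
This is known from the theory of PLS-completeness~\cite{JPY88,SY91}.
Our concern is with landscapes that are easy to optimize by other means but on which every rule is slow, and with finding a short explanation of why they exist.

\subsection{Valued constraints and pathwidth}

A Boolean \emph{valued constraint satisfaction problem} (VCSP) presents $f$ as a sum of constraints.
Each constraint depends on a set of variables called its \emph{scope}, whose size is its \emph{arity}.
As in~\cite{KV26}, we expand $f$ as a multilinear polynomial and let the \emph{constraint graph} be the hypergraph on $V$ with one hyperedge for each monomial that has a nonzero coefficient.
Every hyperedge lies inside the scope of one of the constraints.
Two variables are \emph{adjacent} if they share a hyperedge.

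A \emph{path decomposition} is a sequence of subsets of $V$, called \emph{bins}, such that each hyperedge is contained in a bin and the bins containing any given variable form a nonempty interval.
The \emph{pathwidth} is the least $p$ for which there is a path decomposition with bins of size at most $p+1$.
Arranging the bins in a tree instead gives the \emph{treewidth}, which is at most the pathwidth.
For lower bounds we use a standard fact: a graph with a minor of minimum degree $\delta$ has treewidth at least $\delta$ (see~\cite{Bod98}).

\subsection{Long ascents from sparse constraint graphs}

At bounded treewidth, dynamic programming finds a global maximum in polynomial time~\cite{BB73}.
Long ascents in this setting therefore expose a weakness of local search itself.
Earlier work addresses three increasingly demanding questions.

Can \emph{some} ascent be exponentially long?
For Boolean variables, Kaznatcheev, Cohen and Jeavons~\cite{KCJ20} showed that this is impossible on trees and possible at pathwidth two.

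Can the \emph{steepest} ascent be exponentially long?
Examples are known at pathwidth seven~\cite{CCKW20}, four~\cite{KM24} and two~\cite{KVA25}; a fuller history is given in~\cite{KV26}.

Can \emph{all} ascents from a designated assignment be exponentially long?
Monien and Tscheuschner~\cite{MT10} achieved this with Max-Cut instances of degree four, and Michel and Scott~\cite{MS24} found a much simpler such family.
Kaznatcheev and Volgering~\cite{KV26} showed that both families have pathwidth at least four, and gave the first example of pathwidth three, using Boolean constraints of arity at most three.
Since then, Heimann, Hoang and Hougardy have given examples on paths of five-valued variables~\cite{HHH26a}, and Boolean examples in which each variable occurs in only two ternary or three binary constraints~\cite{HHH26b}.

\subsection{Our contribution}

We give a simpler proof of the result of Kaznatcheev and Volgering.
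In detail, their Proposition~6 and Theorem~7 provide two Boolean VCSP-instances on $8m$ variables, of arity three and pathwidth three, that differ in one unary constraint.
The first has a unique ascent from the all-zero assignment.
The second has a unique ascent from the endpoint of the first, and it returns to the all-zero assignment.
Both ascents have $10(2^m-1)$ steps and flip a designated variable only at the last step.

We obtain the same properties from different instances, with ascents of length $4(2^m-1)$ on $4m$ variables.
On $8m$ variables this gives $4(4^m-1)>10(2^m-1)$ steps, so nothing is lost in the bound.

The simplification comes from separating two tasks.
One set of constraints gives each variable a \emph{target}, which says what value it should take.
A second set, the \emph{guards}, forbids two flips in each gadget from happening too early.
The guards are satisfied throughout the ascent, so we can make them arbitrarily heavy and need not balance them against anything.
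A short lemma then describes the improving flips without reference to weights.
The remaining induction needs a table with five rows, and a symmetry reduces its two directions to one.

Section~\ref{sec:prior} compares the closest prior constructions and is not used in the proof.
Section~\ref{sec:construction} defines our instances and finds their pathwidth (Proposition~\ref{prop:pw}).
Section~\ref{sec:exp} determines their ascents (Theorem~\ref{thm:main}).

\section{Pathwidth of the closest prior constructions}
\label{sec:prior}

We follow the recursive plan of~\cite{MS24,KV26,HHH26a,HHH26b}.
The instance is a chain of gadgets.
Each gadget makes the rest of the chain run twice, using one connection to start a run and another to learn that it has finished.
The form of our inductive statement is taken from~\cite{KV26}.

The controlled doubling gadget of~\cite{KV26} has eight variables and twenty-three weighted constraints.
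It is verified by listing the fitness changes of all eight flips in each of 26 configurations, and in 22 more for the base gadget.

Closer to our construction is the instance $I_n$ of Heimann, Hoang and Hougardy~\cite[Section~3]{HHH26b}.
Its $i$th gadget has six variables $v_{i,1},\dots,v_{i,6}$ and four ternary constraints, each given by a table of eight weights.
By comparing fitness values, they show that the only ascent from the all-zero assignment has the recursive form
\[
S_i=(v_{i,1},\;S_{i-1},\;v_{i,2},\;v_{i,3},\;S_{i-1},\;v_{i,4},\;v_{i,5},\;v_{i,6}).
\]
Our ascent has this form with the last three flips merged into one.
Their instance was designed to limit the occurrences of each variable, and it does not give pathwidth three.

\begin{proposition}
For $n\ge2$, the constraint graph of $I_n$ has treewidth at least four.
\end{proposition}

\begin{proof}
The scopes of $I_n$ are $\{v_{0,1},v_{0,6}\}$ and, for $1\le i\le n$,
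\[
\{v_{i-1,1},v_{i,1},v_{i,3}\},\quad
\{v_{i-1,6},v_{i,2},v_{i,4}\},\quad
\{v_{i,2},v_{i,3},v_{i,5}\},\quad
\{v_{i,4},v_{i,5},v_{i,6}\}.
\]
All are hyperedges: Tables~1 and~2 of~\cite{HHH26b} give their monomials the coefficients $14$, $-2^{i+4}$, $-24$, $-6$ and $-12$.
Contract the connected sets $L=\{v_{0,1},v_{0,6}\}$ and $U=\{v_{1,1},v_{2,3},v_{2,2},v_{1,6}\}$.
Among $L,U,v_{1,2},\dots,v_{1,5}$, all pairs are adjacent except $\{L,v_{1,5}\}$, $\{U,v_{1,2}\}$ and $\{v_{1,3},v_{1,4}\}$.
This is a minor of minimum degree four.
\end{proof}

The tools that we use to realize the recursion are also familiar.
Geometrically decreasing weights on the gates of a circuit are standard in PLS-reductions (see, for example,~\cite{SY91}).
Large weights confine an ascent to admissible configurations in~\cite{HHH26a}.
Our gadgets communicate by the request--acknowledge handshake of asynchronous circuits~\cite{Sut89}.
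What is new here is a set of targets and guards that fits in bins of size four and forces the ascent without any tuning of weights.

\section{Pathwidth three construction}
\label{sec:construction}

Fix $m\ge1$ and an \emph{input} $s\in\{0,1\}$.
The \emph{guarded doubling} instance $\CC^s_m$ is a chain of $m$ gadgets, where gadget $k$ has the variables $V_k=\{a_k,b_k,c_k,d_k\}$; see Figure~\ref{fig:gadget}.
We use the same symbol for a variable and its value.
We write $\oplus$ for exclusive-or, and $[P]$ for $1$ if $P$ holds and $0$ otherwise.

Each variable $v$ has a \emph{target} $\tau(v)$, which depends on the current assignment:
\begin{equation}
\tau(a_k)=
\begin{cases}
s & \text{if } k=m,\\
a_{k+1}\oplus c_{k+1} & \text{if } k<m,
\end{cases}
\qquad
\tau(b_k)=a_k,\qquad \tau(c_k)=b_k,\qquad \tau(d_k)=c_k.
\label{eq:targets}
\end{equation}
A variable is \emph{wrong} if it differs from its target.
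For each $k$ with $2\le k\le m$ there are two \emph{guards}, namely the two inequalities
\begin{equation}
b_k\oplus c_k\;\le\; d_{k-1}\;\le\; a_k\oplus d_k.
\label{eq:guards}
\end{equation}
An assignment is \emph{legal} if it satisfies all the guards.

Give the variables the weights $w(v)=1,2,4,\dots,2^{4m-1}$ in the order $d_1,c_1,b_1,a_1,\dots,d_m,c_m,b_m,a_m$.
The target of a variable then depends only on heavier variables.
The fitness function charges for wrong variables and for violated guards:
\begin{equation}
\CC^s_m=-\sum_{v}w(v)\,[v\ne\tau(v)]
\;-\;2^{4m}\sum_{k=2}^{m}\Big([b_k\oplus c_k>d_{k-1}]+[d_{k-1}>a_k\oplus d_k]\Big).
\label{eq:fitness}
\end{equation}
Each indicator involves at most three variables, so this is a VCSP-instance of arity at most three, with integer weights of $O(m)$ bits.
The instances $\CC^0_m$ and $\CC^1_m$ differ only in the unary constraint on $a_m$.

\begin{figure}[t]
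\centering
\begin{tikzpicture}[>=stealth,
  var/.style={draw,circle,minimum size=11mm,inner sep=0pt},
  guard/.style={draw,fill=gray!40,minimum size=3.5mm,inner sep=0pt}]
\node[var] (a) at (0,0) {$a_k$};
\node[var] (b) at (2.4,0) {$b_k$};
\node[var] (c) at (4.8,0) {$c_k$};
\node[var] (d) at (7.2,0) {$d_k$};
\node[var] (aa) at (0,-3) {$a_{k-1}$};
\node[var] (bb) at (2.4,-3) {$b_{k-1}$};
\node[var] (cc) at (4.8,-3) {$c_{k-1}$};
\node[var] (dd) at (7.2,-3) {$d_{k-1}$};
\node[inner sep=1pt] (x) at (0,-1.5) {\Large$\oplus$};
\node[guard] (g) at (4.8,-1.5) {};
\node[guard] (h) at (9,0) {};
\foreach \p/\q in {a/b,b/c,c/d,aa/bb,bb/cc,cc/dd,a/x,x/aa}
  \draw[->,thick] (\p) -- (\q);
\draw[->,thick] (c) to[bend left=12] (x);
\draw[dashed] (g) -- (b) (g) -- (c) (g) -- (dd) (h) -- (d) (h) -- (dd);
\draw[dashed] (h) to[bend right=28] (a);
\end{tikzpicture}
\caption{Gadgets $k$ and $k-1$ of the guarded doubling construction.
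Arrows show how targets are computed.
The squares are the two guards in~\eqref{eq:guards}, joined to their scopes by dashed lines.}
\label{fig:gadget}
\end{figure}

\begin{proposition}
\label{prop:pw}
The constraint graph of $\CC^s_m$ has pathwidth at most three, and exactly three if $m\ge2$.
\end{proposition}

\begin{proof}
\emph{Upper bound.}
For $k=m,m-1,\dots,2$ in turn, take the three bins
\[
\{a_k,c_k,d_{k-1},d_k\},\qquad
\{a_k,c_k,d_{k-1},b_k\},\qquad
\{a_k,c_k,d_{k-1},a_{k-1}\},
\]
and for $k=1$ take the single bin $V_1$.
Of the three bins, the first contains the scopes $\{c_k,d_k\}$ and $\{a_k,d_k,d_{k-1}\}$.
The second contains $\{a_k,b_k\}$, $\{b_k,c_k\}$ and $\{b_k,c_k,d_{k-1}\}$.
The third contains $\{a_k,c_k,a_{k-1}\}$.
The remaining scopes are $\{a_m\}$ and subsets of $V_1$.
The bins for $k$ share only $a_{k-1}$ and $d_{k-1}$ with later bins, and these two variables lie in the last bin for $k$ and the first bin for $k-1$.
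So each variable occupies an interval of bins.

\emph{Lower bound.}
Each of the monomials $a_2c_2a_1$, $b_2c_2d_1$, $a_2d_2d_1$ and $c_2d_2$ occurs in the expansion of exactly one indicator in~\eqref{eq:fitness}, so it cannot cancel.
Hence $a_2,c_2,d_2,d_1$ are pairwise adjacent and form a $K_4$.
\end{proof}

Call a flip from a legal assignment a \emph{move} if it flips a wrong variable and leads to a legal assignment.
The following lemma is our only comparison of fitness values.

\begin{lemma}
\label{lem:moves}
A flip from a legal assignment increases $\CC^s_m$ if it is a move, and decreases $\CC^s_m$ otherwise.
\end{lemma}

\begin{proof}
The weights $w(v)$ sum to less than $2^{4m}$, so every illegal assignment is less fit than every legal one.
Now consider a flip of $v$ between two legal assignments.
It does not change the target of $v$ or of any heavier variable.
Thus the term of $v$ in~\eqref{eq:fitness} gains $w(v)$ if $v$ was wrong and loses $w(v)$ otherwise, while the terms of heavier variables stay the same.
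The lighter variables have total weight $w(v)-1$, so they cannot alter the sign of the change.
\end{proof}

\section{All ascents exponential}
\label{sec:exp}

We write assignments in the order $a_mb_mc_md_m\,\cdots\,a_1b_1c_1d_1$, and put
\[
e^0_m=0000\;0^{4(m-1)},\qquad e^1_m=1111\;0^{4(m-1)}.
\]

\begin{theorem}
\label{thm:main}
Let $m\ge1$ and $s\in\{0,1\}$.
The fitness landscape of $\CC^s_m$ has exactly one ascent from $e^{1-s}_m$.
This ascent ends at $e^s_m$, flips $d_m$ only at its last step, and has length $T_m=4(2^m-1)$.
\end{theorem}

\begin{proof}
Both $e^0_m$ and $e^1_m$ are legal, since there~\eqref{eq:guards} reads $0\le0\le0$.
By Lemma~\ref{lem:moves}, the ascents from them are the maximal sequences of moves.
We argue by induction on $m$.

\paragraph{Symmetry:}
Complement the five bits $s,a_m,b_m,c_m,d_m$.
This complements each variable of $V_m$ together with its target.
The other targets and the guards depend on $V_m$ only through exclusive-ors of two of its variables, so they are unchanged.
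Thus moves of $\CC^1_m$ correspond to moves of $\CC^0_m$, with $e^0_m$ and $e^1_m$ exchanged.
For each $m$ it is therefore enough to treat $s=1$.

\paragraph{Base case:}
For $m=1$ there are no guards.
In the sequence $0000\to1000\to1100\to1110\to1111$, the only wrong variable is always the leftmost $0$, and at the end none is wrong.
So this is the only ascent, and $T_1=4$.

\paragraph{Step case:}
Let $m\ge2$, and assume the theorem for $m-1$ with both inputs.
Call $V_m$ the \emph{head} and the other variables the \emph{tail}.
The head affects the tail in two ways.
It supplies the input $t=a_m\oplus c_m$, and its guards restrict the value of $d_{m-1}$.
From~\eqref{eq:targets} and~\eqref{eq:guards} we read off:
\begin{center}
\begin{tabular}{ccccc}
\toprule
row & head & wrong in the head & input $t$ & allowed values of $d_{m-1}$\\
\midrule
1 & $0000$ & $a_m$ & $0$ & $0$\\
2 & $1000$ & $b_m$ & $1$ & $0,1$\\
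3 & $1100$ & $c_m$ & $1$ & $1$\\
4 & $1110$ & $d_m$ & $0$ & $0,1$\\
5 & $1111$ & none  & $0$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
The head can move only to the next row, and it can do so exactly when that row allows the current value of $d_{m-1}$.
The moves of the tail are those moves of $\CC^t_{m-1}$ that leave $d_{m-1}$ at a value allowed by the current row.
We claim that this forces the sequence
\begin{equation}
\begin{aligned}
0000\,e^0_{m-1}
&\;\to\;1000\,e^0_{m-1}
\;\xrightarrow{\;T_{m-1}\text{ moves}\;}\;1000\,e^1_{m-1}
\;\to\;1100\,e^1_{m-1}\\
&\;\to\;1110\,e^1_{m-1}
\;\xrightarrow{\;T_{m-1}\text{ moves}\;}\;1110\,e^0_{m-1}
\;\to\;1111\,e^0_{m-1}.
\end{aligned}
\label{eq:ascent}
\end{equation}

\emph{Rows 1, 3 and 5} begin with the tail at $e^t_{m-1}$.
By the inductive hypothesis this is a local peak of $\CC^t_{m-1}$, so the tail has no move.
From rows 1 and 3 the head advances, because the next row allows both values of $d_{m-1}$.
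In row 5 the head has no move either, and the ascent ends.

\emph{Rows 2 and 4} begin with the tail at $e^{1-t}_{m-1}$.
They allow both values of $d_{m-1}$, so the tail has exactly the moves of $\CC^t_{m-1}$.
The next row requires $d_{m-1}=t$.
By the inductive hypothesis the tail has a unique ascent, along which $d_{m-1}=1-t$ until the last step.
So the head must wait until the tail has made all $T_{m-1}$ moves and reached $e^t_{m-1}$.
The tail then has no move, and the head advances.

Hence~\eqref{eq:ascent} is the only ascent from $e^0_m$.
It ends at $e^1_m$ and flips $d_m$ only at its last step.

\paragraph{Length of ascents:}
By~\eqref{eq:ascent} we have $T_m=2T_{m-1}+4$.
With $T_1=4$, this gives $T_m=4(2^m-1)$.
\end{proof}

\section{Discussion}

By Proposition~\ref{prop:pw} and Theorem~\ref{thm:main}, for every $m\ge2$ there is a Boolean VCSP-instance on $4m$ variables, of arity three and pathwidth three, on which every strict local search algorithm takes $4(2^m-1)$ steps from the all-zero assignment.

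Kaznatcheev and Volgering~\cite{KV26} describe their construction in terms of a doubling channel and a control channel that run in opposite directions.
Here each channel is a single formula.
The doubling is done by~\eqref{eq:targets}: as one change travels from $a_k$ to $d_k$, the value $a_k\oplus c_k$ changes twice.
The control is done by~\eqref{eq:guards}: the left inequality delays $b_k$ until the first run of the lower gadgets is over, and the right inequality delays $d_k$ until the second is over.
In particular, the control needs no sequence of weights of its own.

We used powers of two for convenience.
The proof of Lemma~\ref{lem:moves} works whenever each variable outweighs the total of the variables whose targets depend on it, and each guard outweighs all variables together.
For example, with $T_0=0$, the variables $a_k,b_k,c_k,d_k$ can have weights $T_k$, $T_{k-1}+3$, $T_{k-1}+2$ and $1$.
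All weights can then be taken to be $O(2^m)$, the same order as the length of the ascent.

We have not tried to minimize degree.
Each of our variables is adjacent to at most seven others, compared with five in~\cite{KV26}, and we do not recover the occurrence bounds of~\cite{HHH26b}.
The construction also leaves open the conjecture of~\cite{KV26} that Boolean VCSP-instances of treewidth two have an ascent of polynomial length from every assignment.

\end{document}
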